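\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hU}{\widehat{\Upsilon}}
\begin{document}

\title{A short proof of the error bounds for sparse constrained
projection approximation subspace tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belomestny and Krymova stated non-asymptotic error bounds for the subspace
tracking algorithm CPAST and for its sparse version SCPAST. We treat both
algorithms with one elementary estimate for a perturbed orthogonal iteration.
The bound for CPAST is proved as stated, with explicit constants. The theorem
for SCPAST is false as printed. We prove it, with the same rate, sample size
condition and probability, after three corrections, and we show by
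counterexamples that none of the three can be omitted.
\end{abstract}

\section{Introduction}
A subspace tracking method updates an estimate of the leading eigenspace of a
covariance matrix whenever a new observation arrives. The constrained version
CPAST \cite{VK} of the PAST method \cite{Yang} does so by one step of
orthogonal iteration. Belomestny and Krymova \cite{BK} added a thresholding
step, following the batch method of Ma \cite{Ma}, and stated finite sample
bounds for CPAST and for the resulting algorithm SCPAST. Other sparse
iterations are studied in \cite{YZ,YX,KS,KSTZ}, but we know of no other proof
of these bounds.

The argument in \cite{BK} consists of nine lemmas, supported by six auxiliary
lemmas and two $\sin\theta$ theorems. It solves a nonlinear recursion, redoes
the perturbation analysis in the sparse case, and splits each discarded entry
into eight terms. We use four short lemmas, based on three observations.
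First, the coordinates that carry the signal follow a spiked model of their
own, in which SCPAST is CPAST with a small additive error. One estimate
therefore covers both algorithms and both initializations, and the bias due to
the other coordinates enters only once, at the end. Second, a quadratic form
bounds the normalizing matrix from below, which makes the recursion for the
error linear. Third, given the signal coordinates, each discarded entry is a
single Gaussian variable.

Several ingredients are borrowed. The comparison with a run on the signal
coordinates is a form of the oracle sequence of \cite{Ma}, also used in
\cite{BK}. The contraction step is a variant of the analysis of the noisy
power method by Hardt and Price \cite{HP}. The initial estimate is handled by
the residual argument behind the theorem of Davis and Kahan \cite{DK}, and the
weak-$l_r$ calculation is standard \cite{Don}.

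Our Theorem~\ref{th1} is Theorem~1 of \cite{BK}. Theorem~2 of \cite{BK} does
not hold in its printed form, and our Theorem~\ref{th2} is a corrected
version. The initialization has to capture most of the signal, a geometrically
decaying term has to be added, and for unequal spikes the threshold has to be
raised by a constant factor.

Section~\ref{setup} fixes the model. Sections~\ref{cpast} and~\ref{scpast}
describe the algorithms and state the bounds. Section~\ref{examples} gives the
counterexamples, which play no part in the proofs. Section~\ref{proofs}
derives the theorems from the lemmas, and Appendix~A proves the lemmas. The
two standard tail bounds that we quote are in Appendix~B.

\section{Main setup}\label{setup}
We work in the stationary model of \cite{BK} with unit noise variance. The
observations $x(1),\dots,x(T)\in\mathbb{R}^n$ are independent
$\mathcal{N}(0,\Sigma)$ vectors, where
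\[
\Sigma=I+V\Lambda V^{\top},\qquad
\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d),\qquad
\lambda_1\ge\dots\ge\lambda_d>0,
\]
and $V$ has orthonormal columns $v_1,\dots,v_d$. We always assume the gap
condition $\lambda_1\le\tau\lambda_d$, and we use the standing assumption
$d\ll n$ of \cite{BK} in the form $d\le n/2$. Put
\[
\hS(t)=\frac1t\sum_{i=1}^t x(i)x^{\top}(i),\qquad L_t=\log(n\vee t),\qquad
\kappa=\frac{\lambda_1+1}{\lambda_d+1}\le\tau .
\]
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.
Indices select rows and columns: $V_k$ is the $k$-th row of $V$, $V_S$
consists of the rows in a set $S$, and $\Sigma_{SS}$ is a principal submatrix.

The loss $l(\mathcal{W},\mathcal{Q})$ is the squared norm of the difference of
the orthogonal projectors onto the $d$-dimensional subspaces $\mathcal{W}$ and
$\mathcal{Q}$. A matrix argument stands for its column space. Thus $l^{1/2}$
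is a metric, and by \cite[Section 2.5]{GV}
\begin{equation}\label{dist}
l^{1/2}(\mathcal{W},\mathcal{Q})
=\max_{q\in\mathcal{Q},\ \|q\|=1}\mathrm{dist}(q,\mathcal{W}).
\end{equation}
For a matrix $Y$ of full column rank we write
$\mathrm{orth}(Y)=Y(Y^{\top}Y)^{-1/2}$.

\section{CPAST}\label{cpast}
The algorithm starts from the matrix $\hV(t_0)$ of $d$ leading eigenvectors of
$\hS(t_0)$ and computes
\[
\hV(t)=\mathrm{orth}\bigl(\hS(t)\hV(t-1)\bigr),\qquad t_0<t\le T .
\]

\subsection{Convergence of CPAST}
\begin{theorem}\label{th1}
Let $R_{\max}=5\sqrt{n-d}+5\sqrt{6L_T}$ and
$\sqrt{t_0}\ge4\sqrt2\,R_{\max}(\lambda_1+1)/\lambda_d$. For every
$t_0\le t\le T$, with probability at least $1-4(n\vee t)^{-2}$,
\[
l(V,\hV(t))\le1600\,\tau\,\frac{\lambda_d+1}{\lambda_d^2}\,\frac{n-d}{t}
+4800\,\frac{\lambda_1+1}{\lambda_d^2}\,\frac{L_t}{t}.
\]
\end{theorem}

\section{Sparse CPAST}\label{scpast}
\subsection{Sparsity assumptions on leading eigenvectors}
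Fix $r\in(0,2)$ and suppose that, for all $j$ and $k$, the $k$-th largest
modulus of an entry of $v_j$ is at most $s_jk^{-1/r}$. The effective dimension
at time $t$ is
\[
M(t)=n\wedge\sum_{j=1}^d\frac{s_j^r}{h_j^r}\Bigl(\frac{L_t}{t}\Bigr)^{-r/2},
\qquad h_j=\frac{\sqrt{\lambda_j+1}}{\lambda_j}.
\]
Note that $M(t)L_t$ is nondecreasing in $t$ and that
$h_1\le h_j\le h_d\le\tau h_1$.

\subsection{Initialization and main steps}
Choose a level $\gamma\ge3\sqrt{2L_T/t_0}$ and, as in \cite{JL}, select the
coordinates\footnote{This covers the choice
$\gamma=\gamma_0\sqrt{L_{t_0}/t_0}$ with $\gamma_0\ge3\sqrt2L_T/L_{t_0}$ of
\cite{BK}. The square root is missing from the description of the algorithm
there, but appears in the proof of its Lemma~8. Our counterexamples are
admissible under both readings, since $\gamma_0$ is only bounded from below.}
\[
G=\{k:\ \hS_{kk}(t_0)>1+\gamma\}.
\]
The matrix $\hV(t_0)$ consists of $d$ leading eigenvectors of $\hS_{GG}(t_0)$,
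chosen by a fixed rule and padded with zeros. Let $g$ be any measurable
function with $|g(x,\beta)-x|\le\beta$ for all $x$, and $g(x,\beta)=0$ for
$|x|\le\beta$. For $t_0<t\le T$, SCPAST performs
\begin{enumerate}
\item \textit{multiplication}: $\hU(t)=\hS(t)\hV(t-1)$;
\item \textit{thresholding}: $\hU^{\beta}(t)$ is obtained by applying
$g(\cdot,\beta_j(t))$ to each entry of the $j$-th column of $\hU(t)$, where
$\beta_j(t)=a\sqrt{(\lambda_j+1)L_t/t}$;
\item \textit{orthogonalization}: $\hV(t)=\mathrm{orth}(\hU^{\beta}(t))$.
\end{enumerate}

\subsection{Convergence of SCPAST}
Theorem~2 of \cite{BK} claims that $a\ge3\sqrt2L_T/L_{t_0}$ and
\begin{equation}\label{size}
\sqrt{t_0}\ge\bigl(C_1h_dM^{1/2}(T)+C_2\bigr)
\frac{\lambda_1+1}{\lambda_d}\sqrt{L_T}
\end{equation}
imply, with probability at least $1-C_0(n\vee t)^{-2}$,
\begin{equation}\label{claim}
l(V,\hV(t))\le C_1h_d^2M(t)\frac{L_t}{t}
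+C_2\frac{\lambda_1+1}{\lambda_d^2}\frac{L_t}{t}.
\end{equation}
A correct statement has to involve the part of $V$ that the initialization may
miss. We measure it by the nonrandom quantity
\[
\Delta=\|V_B\|,\qquad B=\{k:\ \Sigma_{kk}\le1+3\gamma\}.
\]

\begin{theorem}\label{th2}
Put $c=\frac{2}{2-r}(5\tau^2)^r$, $C_1=1100\,a^2\tau dc$ and $C_2=75\sqrt d$.
Assume \eqref{size}, $a\ge4\sqrt{\kappa L_T/L_{t_0}}$ and $\Delta\le1/4$. For
every $t_0<t\le T$, with probability at least $1-8(n\vee t)^{-2}$, SCPAST is
well defined up to time $t$ and
\begin{equation}\label{main}
l(V,\hV(t))\le C_1h_d^2M(t)\frac{L_t}{t}
+2\Delta^2\Bigl(1+\frac{\lambda_d}{3}\Bigr)^{-2(t-t_0)}.
\end{equation}
In particular, \eqref{claim} holds whenever
$t-t_0\ge\log t/\log(1+\lambda_d/3)$, and for every $t$ if $\Delta=0$.
\end{theorem}

\begin{remark}
The three corrections are the condition on $\Delta$, the last term of
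\eqref{main}, and the factor $\sqrt\kappa$. The first two are needed because
$G$ can be much smaller than the set of signal coordinates, which the proof of
Lemma~6 in \cite{BK} overlooks. The factor $\sqrt\kappa$ is lost at the end of
the proof of Lemma~9 there. If $\kappa\le9/8$, and in particular if $d=1$,
every $a$ allowed in \cite{BK} is allowed here.

Our constants depend on $d$. The printed theorem does not list this
dependence, but Lemma~7 of \cite{BK}, from which it is deduced, does so for
$C_1$. If $C_2$ did not depend on $d$, then for large $\lambda_d$ condition
\eqref{size} would allow fewer than $d$ observations.
\end{remark}

\begin{remark}
For $k\in B$ we have $\|V_k\|^2\le3\gamma/\lambda_d$. Inequality \eqref{weak}
below therefore gives
$\Delta^2\le\frac{2}{2-r}(3\gamma/\lambda_d)^{1-r/2}\sum_js_j^r$. Thus
$\Delta\le1/4$ follows from a finite sample analogue of Condition~SP in
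\cite{Ma}.
\end{remark}

\section{Counterexamples}\label{examples}
Each example satisfies the assumptions of \cite[Theorem~2]{BK} and violates
\eqref{claim} with probability tending to one. The constants $C_1,C_2$ may be
arbitrary functions of $d,\tau,r,a$.

\subsection{Single spike}
We use the known fact that diagonal selection misses a flat signal \cite{AW}.
Let $d=\lambda_1=r=1$, $t_0=n\to\infty$, $T=2n$, and
\[
v_1=(\alpha,\nu,\dots,\nu,0,\dots,0)^{\top},\qquad\alpha\ge n^{-1/5},
\]
with $p=\lceil n^{4/5}\rceil$ entries equal to $\nu=\sqrt{(1-\alpha^2)/p}$.
Taking $s_1=\sqrt{p+1}$ gives $M(t)=O(n^{9/10})$. So \eqref{size} holds for
large $n$, and the right side of \eqref{claim} tends to zero.

Put $\omega=\sqrt{(\log n)/n}$. Apply \eqref{chi} to sums and differences of
two coordinates. This gives a constant $K\ge5$ such that, with probability
tending to one, all entries of all $\hS(u)-\Sigma$, $t_0\le u\le T$, have
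modulus at most $K\omega$. Take $a=2K$ and $\gamma=2K\omega$, so that
$2K\omega\le\beta_1(u)=O(\omega)$. Since $\nu^2\ll\omega\ll\alpha^2$, we get
$G=\{1\}$ and $\hV(t_0)=\pm e_1$, where $e_1$ is the first coordinate vector.

\emph{A condition on $\Delta$ is needed.} Let $\alpha=n^{-1/5}$. Then
$\alpha\nu\ll\omega$, so thresholding removes every entry of $\hS(u)e_1$
except the first. Hence $\hV(t)=\pm e_1$ for all $t\le T$, and the loss is
$1-\alpha^2\to1$.

\emph{The additional term is needed.} Let $\alpha^2=15/16$, so that
$\Delta=1/4$. The vector $\hU^{\beta}(t_0+1)$ vanishes off the support of
$v_1$ and lies within $O(\omega\sqrt p)=o(1)$ of $\pm(e_1+\alpha v_1)$. Hence
the loss at time $t_0+1$ tends to $1/61$.

\subsection{Two spikes}
\emph{The lower bound on $a$ must depend on $\kappa$.} Here thresholding
rotates the columns inside the correct subspace until the second one is too
noisy for its threshold. Let $\lambda_1=199$, $\lambda_2=1$,
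$v_1=(3,4,0,\dots,0)^{\top}/5$, $v_2=(-4,3,0,\dots,0)^{\top}/5$, $r=1$ and
$s_1=s_2=7/5$. Use $g(x,\beta)=\mathrm{sign}(x)(|x|-\beta)_+$ and
$a=\gamma_0=3\sqrt2$. For a small $\theta>0$ and an integer $J$ chosen below,
let $t_0\to\infty$, $n=\lceil\exp(\theta^2t_0/18)\rceil$ and $T=t_0+J$. Then
$\gamma\to\theta$ and $\beta_j(u)\to\beta_j=\theta\sqrt{\lambda_j+1}$. For
small $\theta$, \eqref{size} holds, the right side of \eqref{claim} is
$O(\theta)$, and $\Delta=0$. By Lemma~\ref{signal}, $G=\{1,2\}$ with
probability tending to one.

Consider the run on the first two coordinates. Over a fixed number of steps it
converges in probability, up to the signs of the columns, to the same
recursion with $\Sigma,\beta_j$ in place of $\hS(u),\beta_j(u)$. Write the
state of this recursion as $Q=(q_1,q_2)$, where
\[
q_1=v_1\cos\phi+v_2\sin\phi,\qquad q_2=-v_1\sin\phi+v_2\cos\phi ,
\]
and initially $\phi=0$. Let $D=(D_1,D_2)$ be the thresholding error and
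$H=Q^{\top}(\Sigma Q+D)$. One step adds to $\phi$ the angle of the rotation
$\mathrm{orth}(H)$, whose tangent is $(H_{21}-H_{12})/\mathrm{tr}\,H$. For
$0\le\phi\le\pi/4$ we have $D_1=-\beta_1(1,1)^{\top}$, and so
\[
H_{21}-H_{12}=q_2^{\top}D_1-q_1^{\top}D_2
\ge\beta_1/5-\sqrt2\beta_2=(2\sqrt2-2)\theta .
\]
Thus $\phi$ increases by steps of order $\theta$. It passes the angle
$\phi^*<\pi/4$ at which $q_2^{\top}\Sigma q_2=2+198\sin^2\phi$ equals $18$.
There are arbitrarily small $\theta$ for which it passes without landing on
$\phi^*$. Otherwise the landing time would be locally constant in $\theta$, by
continuity, although it tends to infinity as $\theta\to0$. Fix such a
$\theta$, and let $J-1$ be the first step after which $\phi>\phi^*$.

Condition on the first two coordinates of the data, and multiply $\hS(u)$ by
the $j$-th column of the two-coordinate run. The other $n-2$ entries of the
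product are independent centered Gaussian variables. For fixed $\rho\ge1$,
each exceeds $\rho\beta_j(u)$ in modulus with probability $n^{-\eta+o(1)}$,
where $\eta=9\rho^2(\lambda_j+1)/(q_j^{\top}\Sigma q_j)$. Before step $J$ we
have $\eta>1$ for $\rho=1$ and both $j$, so with probability tending to one
SCPAST agrees with the two-coordinate run. At step $J$ we have $\eta<1$ for
$j=2$ and some $\rho>1$. The norm of the second thresholded column then tends
to infinity, while its first two entries stay bounded. Hence
$l(V,\hV(T))\to1$ in probability.

\section{Proofs}\label{proofs}
Fix $t\in[t_0,T]$ and write $L=L_t$ and $\mu=\lambda_1+1$.

\subsection{Bound for CPAST}
We state the first two lemmas for a spiked model in any dimension $m$, so that
they can be used twice. Let $P$ be the orthogonal projector onto a
$d$-dimensional subspace $\mathcal{V}\subseteq\mathbb{R}^m$, let $\bar P=I-P$,
and let $\Gamma$ be a covariance matrix such that, for some $\lambda>0$,
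\begin{equation}\label{spiked}
\bar P\Gamma=\bar P,\qquad I+\lambda P\preceq\Gamma\preceq\mu I .
\end{equation}
Let $\hG(u)$ be the empirical covariance of the first $u$ terms of an i.i.d.\
$\mathcal{N}(0,\Gamma)$ sequence, and put $E_u=\hG(u)-\Gamma$. Suppose that
the number $b$ satisfies
\begin{equation}\label{bcond}
b\ge\sqrt\mu\,(\sqrt m+\sqrt{6L}),\qquad
\lambda\sqrt{t_0}\ge20\max\bigl\{b,\ \mu(\sqrt d+\sqrt{6L})\bigr\}.
\end{equation}

\begin{lemma}\label{conc}
The event $\mathcal{E}$ that
\[
\|\bar PE_u\|\le3b/\sqrt u\quad\text{and}\quad\|E_u\|\le0.3\lambda
\qquad\text{for all }t_0\le u\le t
\]
has probability at least $1-4(n\vee t)^{-2}$.
\end{lemma}

The next lemma is deterministic, so $G$ and $D_u$ may depend on the data.

\begin{lemma}\label{iter}
Suppose that $\mathcal{E}$ occurs. Let $G\subseteq\{1,\dots,m\}$ and
$\Delta\le1/4$ satisfy $\|v_{G^c}\|\le\Delta\|v\|$ for all $v\in\mathcal{V}$.
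Let $Q_{t_0}$ consist of $d$ leading eigenvectors of $\hG_{GG}(t_0)$, padded
with zeros, and let
\[
Q_u=\mathrm{orth}\bigl(\hG(u)Q_{u-1}+D_u\bigr),\qquad
\|D_u\|\le b/\sqrt u,\qquad t_0<u\le t .
\]
Then these matrices are well defined and, for $t_0\le u\le t$,
\begin{equation}\label{track}
l^{1/2}(\mathcal{V},Q_u)\le\frac{\Delta}{(1+0.4\lambda)^{u-t_0}}
+\frac{20b}{\lambda\sqrt u}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th1}]
Take $m=n$, $\Gamma=\Sigma$, $\lambda=\lambda_d$ and
$b=\sqrt\mu(\sqrt n+\sqrt{6L})$. Since $n\le2(n-d)$, the hypothesis gives
$\lambda\sqrt{t_0}\ge20\mu(\sqrt n+\sqrt{6L})$, which implies \eqref{bcond}.
On $\mathcal{E}$, Lemma~\ref{iter} with $G=\{1,\dots,n\}$, $\Delta=0$ and
$D_u=0$ yields
\[
l(V,\hV(t))\le\frac{400b^2}{\lambda_d^2t}
\le\frac{800\mu(n+6L)}{\lambda_d^2t}.
\]
It remains to use $\mu n\le2\tau(\lambda_d+1)(n-d)$.
\end{proof}

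\subsection{Bound for SCPAST}
Assume the hypotheses of Theorem~\ref{th2}. By \eqref{size} we have $t_0\ge3$,
so $L\ge1$. We use one set of signal coordinates for all times up to $t$:
\[
\varepsilon=\frac{h_1}{5\tau}\sqrt{\frac Lt},\qquad
S=\{k:\ \|V_k\|>\varepsilon\},\qquad N=S^c,\qquad m=|S| .
\]

\begin{lemma}\label{signal}
We have $m+\|V_N\|^2/\varepsilon^2\le cM(t)$. Under \eqref{size}, moreover,
$N\subseteq B$, $\Sigma_{kk}\le1.001$ for $k\in N$, and
\begin{equation}\label{screen}
B^c\subseteq G\subseteq S
\end{equation}
with probability at least $1-2(n\vee t)^{-2}$.
\end{lemma}

The vectors $x_S(i)$ have covariance $\Gamma=I+V_S\Lambda V_S^{\top}$. Since
$\|V_N\|\le\Delta\le1/4$, we have $V_S^{\top}V_S\succeq\frac{15}{16}I$. So
\eqref{spiked} holds with $\mathcal{V}$ the column space of $V_S$ and
$\lambda=\frac{15}{16}\lambda_d$. Put $b=a\sqrt{\mu dmL}$. The first part of
\eqref{bcond} holds because $a\ge4$. The second follows from \eqref{size},
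since
\begin{equation}\label{bbound}
\frac{20b}{\lambda}\le22a\sqrt{\tau dc}\;h_d\sqrt{M(t)L},\qquad
\frac{20\mu(\sqrt d+\sqrt{6L})}{\lambda}\le\frac{75\mu\sqrt{dL}}{\lambda_d}.
\end{equation}
Let $\mathcal{E}$ be the event of Lemma~\ref{conc} for this model.

Let $Q_u\in\mathbb{R}^{m\times d}$ be the iterates of SCPAST applied to the
data $x_S(i)$, with the same $\gamma$ and $\beta_j(u)$. If some step is
undefined, put $Q_u=0$ from then on. These matrices are functions of the
$x_S(i)$ alone.

\begin{lemma}\label{noise}
The probability that $\mathcal{E}$ occurs but
\begin{equation}\label{killed}
\bigl|\bigl(\hS_{kS}(u)Q_{u-1}\bigr)_j\bigr|\le\beta_j(u)
\quad\text{for all }k\in N,\ j\le d,\ t_0<u\le t
\end{equation}
fails is at most $2(n\vee t)^{-2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th2}]
With probability at least $1-8(n\vee t)^{-2}$, the events $\mathcal{E}$,
\eqref{screen} and \eqref{killed} all occur. Suppose that they do.

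By \eqref{screen}, the run on $S$ selects the same set $G$ as the full run,
and for $y\in\mathbb{R}^d$
\[
\|V_Gy\|^2\ge(1-\Delta^2)\|y\|^2\ge(1-\Delta^2)\|V_Sy\|^2 .
\]
This is the condition on $G$ in Lemma~\ref{iter}. Thresholding moves each of
the $md$ entries of $\hG(u)Q_{u-1}$ by at most $a\sqrt{\mu L/u}$, so it adds a
matrix $D_u$ with $\|D_u\|\le b/\sqrt u$. Hence the run on $S$ is well defined
and satisfies \eqref{track}.

Next, $\hV(u)$ is $Q_u$ padded with zeros. This holds for $u=t_0$. If it holds
for $u-1$, then the rows of $\hU(u)$ in $S$ form $\hG(u)Q_{u-1}$, and its rows
in $N$ are removed by \eqref{killed}. So it holds for $u$.

By \eqref{dist}, the space $\mathcal{V}$, padded with zeros, satisfies
$l^{1/2}(V,\mathcal{V})\le\|V_N\|$, and $\|V_N\|\le h_d\sqrt{cM(t)L/t}$ by
Lemma~\ref{signal}. Together with \eqref{track} and \eqref{bbound} this gives
\[
l^{1/2}(V,\hV(t))\le23a\sqrt{\tau dc}\;h_d\sqrt{M(t)L/t}+\Delta\zeta,
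\qquad\zeta=(1+\lambda_d/3)^{-(t-t_0)} .
\]
Squaring proves \eqref{main}. Finally, $\zeta\le3/\lambda_d$. If also
$\zeta\le1/t$, then $2\Delta^2\zeta^2\le1/(\lambda_dt)$, which is less than
the second term of \eqref{claim}.
\end{proof}

\section*{Conclusions}
Both error bounds come from Lemma~\ref{iter}, applied to all coordinates for
CPAST and to the signal coordinates for SCPAST. The sparse rate announced in
\cite{BK} is attained after a logarithmic number of steps, provided that the
initialization captures most of the signal and every threshold is scaled to
the largest spike.

\section*{Appendix A. Proofs of Lemmas}
\subsection*{Proof of Lemma~\ref{conc}}
Fix $u$. Write $E_u=\Gamma^{1/2}W\Gamma^{1/2}$, where $W=ZZ^{\top}/u-I$ and
$Z$ is an $m\times u$ standard Gaussian matrix. Put
$\delta_k=(\sqrt k+\sqrt{6L})/\sqrt u$. By \eqref{bcond} and $\lambda\le\mu$,
\[
\mu\delta_d\le\frac{\lambda}{20},\qquad
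\sqrt\mu\,\delta_m\le\frac{b}{\sqrt u}\le\frac{\lambda}{20},\qquad
\delta_d\le\frac1{20},\qquad\delta_m\le\frac{\sqrt\mu}{20}.
\]
Apply \eqref{gauss} with $y=\sqrt{6L}$ to $Z$, and to $PZ$ viewed as a
$d\times u$ matrix. Both conclusions hold for all $u\in[t_0,t]$, except with
probability at most $4te^{-3L}\le4(n\vee t)^{-2}$. Suppose that they hold.

The matrix $\Gamma^{1/2}$ commutes with $P$, and $\bar P\Gamma^{1/2}=\bar P$.
Hence $\|PE_uP\|\le\mu\|PWP\|\le3\mu\delta_d$ and
$\bar PE_u=\bar PW\Gamma^{1/2}$. If $\delta_m\le1$, then
$\|\bar PE_u\|\le\sqrt\mu\|W\|\le3\sqrt\mu\,\delta_m$. If $\delta_m>1$, we use
$\bar PWP=\bar PZ(PZ)^{\top}/u$ and obtain the same bound:
\begin{align*}
\|\bar PE_u\|&\le\sqrt\mu\,\|\bar PWP\|+\|W\|\\
&\le\sqrt\mu\,(1+\delta_m)(1+\delta_d)+3\delta_m^2\le3\sqrt\mu\,\delta_m .
\end{align*}
Thus $\|\bar PE_u\|\le3b/\sqrt u$, and all four blocks of $E_u$ with respect
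to $P,\bar P$ have norm at most $0.15\lambda$. So do the block diagonal part
and the off-diagonal part of $E_u$, whence $\|E_u\|\le0.3\lambda$. \qed

\subsection*{Proof of Lemma~\ref{iter}}
Put $\sigma_u=\|\bar PQ_u\|=l^{1/2}(\mathcal{V},Q_u)$, and recall that
$b/\sqrt u\le\lambda/20$. We prove \eqref{track} and $\sigma_u\le1/2$ together
by induction.

\emph{Start.} Let $\Pi$ be the projector onto the coordinates in $G$. For a
unit vector $v\in\mathcal{V}$, the vector $z=\Pi v$ satisfies
$\|v-z\|\le\Delta$ and $\|Pz\|\ge v^{\top}z=\|z\|^2\ge\frac{15}{16}$. Hence
$\Pi\mathcal{V}$ has dimension $d$,
$l^{1/2}(\mathcal{V},\Pi\mathcal{V})\le\Delta$, and
\[
z^{\top}\hG(t_0)z\ge\bigl(1+\tfrac{15}{16}\lambda-0.3\lambda\bigr)\|z\|^2
\ge(1+0.6\lambda)\|z\|^2 .
\]
By the minimax principle, the $d$ leading eigenvalues of $\hG_{GG}(t_0)$ are
at least $1+0.6\lambda$. So $\Pi(\hG(t_0)-I)Q_{t_0}=Q_{t_0}\Theta$ for a
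diagonal matrix $\Theta\succeq0.6\lambda I$. Since
$\bar P(\hG(t_0)-I)=\bar PE_{t_0}$, this reads
\[
Q_{t_0}=\Pi P(\hG(t_0)-I)Q_{t_0}\Theta^{-1}
+\Pi\bar PE_{t_0}Q_{t_0}\Theta^{-1}.
\]
The first term has its columns in $\Pi\mathcal{V}$, and the second has norm at
most $5b/(\lambda\sqrt{t_0})\le1/4$. By \eqref{dist} and the triangle
inequality, $\sigma_{t_0}\le\Delta+5b/(\lambda\sqrt{t_0})\le1/2$.

\emph{Step.} Let $Y=\hG(u)Q_{u-1}+D_u$. For a unit vector $y\in\mathbb{R}^d$,
the unit vector $q=Q_{u-1}y$ has $\|Pq\|^2\ge3/4$. Therefore
\[
\|Yy\|\ge q^{\top}Yy\ge1+0.75\lambda-\|E_u\|-\|D_u\|\ge1+0.4\lambda .
\]
So $Y$ has full rank and $\|(Y^{\top}Y)^{-1/2}\|\le(1+0.4\lambda)^{-1}$. Since
$\bar PY=\bar PQ_{u-1}+\bar PE_uQ_{u-1}+\bar PD_u$, we obtain
\[
\sigma_u\le\frac{\sigma_{u-1}+4b/\sqrt u}{1+0.4\lambda}.
\]
This gives $\sigma_u\le1/2$, because $4b/\sqrt u\le0.2\lambda$. By
\eqref{bcond} we also have $\sqrt{u/(u-1)}\le1+1/t_0\le1+0.2\lambda$, and
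hence
\[
\frac{20b}{\lambda\sqrt{u-1}}+\frac{4b}{\sqrt u}
\le(1+0.4\lambda)\frac{20b}{\lambda\sqrt u}.
\]
Thus \eqref{track} passes from $u-1$ to $u$. \qed

\subsection*{Proof of Lemma~\ref{signal}}
For every $\varepsilon>0$ the sparsity assumption gives
\begin{equation}\label{weak}
\sum_{k=1}^n\bigl(\|V_k\|^2\wedge\varepsilon^2\bigr)
\le\sum_{j=1}^d\int_0^\infty\bigl(s_j^2x^{-2/r}\wedge\varepsilon^2\bigr)\,dx
=\frac{2\varepsilon^{2-r}}{2-r}\sum_{j=1}^ds_j^r .
\end{equation}
For our $\varepsilon$, the left side lies between $m\varepsilon^2+\|V_N\|^2$
and $n\varepsilon^2$. Since $\varepsilon\ge h_j\sqrt{L/t}/(5\tau^2)$ for all
$j$, the first claim follows.

Put $w=\sqrt{L/t_0}$. Then $\gamma>4.2w$, and \eqref{size} gives
$w\le\lambda_d/(75\mu)\le1/75$. For $k\in N$,
\[
\Sigma_{kk}-1\le\lambda_1\varepsilon^2\le\frac{\mu w^2}{25\lambda_d}
\le\frac{w}{100},
\]
so $k\in B$ and $\Sigma_{kk}\le1.001$. By \eqref{chi} with $y=3L$, except with
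probability at most $2ne^{-3L}\le2(n\vee t)^{-2}$,
\[
\bigl|\hS_{kk}(t_0)/\Sigma_{kk}-1\bigr|\le2\sqrt3\,w+6w^2\le4w
\qquad\text{for all }k .
\]
In that case $\hS_{kk}(t_0)\le(1+w/100)(1+4w)<1+\gamma$ for $k\in N$, while
$\hS_{kk}(t_0)>(1+3\gamma)(1-4w)\ge1+\gamma$ for $k\notin B$. \qed

\subsection*{Proof of Lemma~\ref{noise}}
Condition on $x_S(1),\dots,x_S(t)$. This determines all $Q_u$ and whether
$\mathcal{E}$ occurs. Suppose that it does, so that $\|\hG(u)\|\le1.3\mu$. For
$k\in N$ the variables $x_k(i)$ are conditionally independent and Gaussian,
with means $\Sigma_{kS}\Gamma^{-1}x_S(i)$ and variance at most $\Sigma_{kk}$.
So for a column $q$ of $Q_{u-1}$,
\[
\hS_{kS}(u)q=\frac1u\sum_{i=1}^ux_k(i)\,x_S^{\top}(i)q
\]
is Gaussian with variance at most
$\Sigma_{kk}\,q^{\top}\hG(u)q/u\le1.31\mu/u$. The vector
$\Sigma_{Sk}=V_S\Lambda V_k^{\top}$ lies in $\mathcal{V}$ and has norm at most
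$\lambda_1\varepsilon$. Hence the mean satisfies
\[
\bigl|\Sigma_{kS}\Gamma^{-1}\hG(u)q\bigr|
\le\frac{1.3\mu\,\lambda_1\varepsilon}{1+\lambda}
\le1.5\,\tau\lambda_1\varepsilon\le0.3\sqrt{\mu L/u}.
\]
The assumption on $a$ gives $\beta_j(u)\ge4\sqrt{\mu L/u}$. Each inequality in
\eqref{killed} therefore fails with conditional probability at most
$2\exp(-3.7^2L/2.62)\le2e^{-5L}$. There are at most $ndt\le e^{3L}$ of them.
\qed

\section*{Appendix B. Concentration inequalities}
Let $Z$ be a $k\times u$ matrix with independent $\mathcal{N}(0,1)$ entries,
let $y>0$, and put $\delta=(\sqrt k+y)/\sqrt u$. With probability at least
$1-2e^{-y^2/2}$, all eigenvalues of $(ZZ^{\top}/u)^{1/2}$ lie in
$[1-\delta,1+\delta]$; see \cite[Theorem II.13]{DS} or
\cite[Corollary 5.35]{Ver}. (For $k>u$ the lower bound is trivial and the
upper bound follows by transposition.) In that case
\begin{equation}\label{gauss}
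\|Z\|\le(1+\delta)\sqrt u,\qquad\|ZZ^{\top}/u-I\|\le2\delta+\delta^2 .
\end{equation}
If $\chi$ has the $\chi^2$ distribution with $u$ degrees of freedom and $y>0$,
then by \cite[Lemma 1]{LM}
\begin{equation}\label{chi}
\mathbf{P}\bigl(|\chi/u-1|>2\sqrt{y/u}+2y/u\bigr)\le2e^{-y}.
\end{equation}

\end{document}
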